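# Exponentially accurate Gaussian inference for the proximal dose-response function

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider simultaneous inference on a causal dose-response curve and its derivatives when confounders are observed only through proxies. Ham, Wu and Cui (2026) approximate the supremum of a debiased local-polynomial estimator by that of an oracle Gaussian process, with error $o(1)$. We construct an asymptotically negligible randomized correction after which the entire estimated curve is Gaussian, with a covariance computed from the data, up to a total variation error $\exp(-n^c)$. The outcome may be skewed or discrete. The coverage error of the resulting band is at most a constant times $nh\log n$ times the squared bias, where $h$ is the bandwidth. The bias consists of the smoothing error, the product of the two bridge errors and, for bounded data, a term of order $1/n$. The error of order $1/(nh)$, which limits Wald intervals even in ordinary regression, is absent. The band attains the asymptotic width of the earlier one and remains valid when boundedness is replaced by any moment of order above two.

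## 1 Introduction

When a treatment varies continuously, its effect is described by the dose-response curve $\theta(a)=E\{Y(a)\}$. Statements about the shape of this curve involve many doses at once, so they call for a simultaneous confidence band.

With all confounders measured, Kennedy et al. (2017) estimate $\theta$ by smoothing a doubly robust pseudo-outcome. Confidence bands are developed by Takatsu and Westling (2025), Colangelo and Lee (2026) and Ai, Huang and Zhang (2026), and for a censored treatment by Wu and Cui (2026). Proximal methods allow an unmeasured confounder, provided that two proxies and suitable bridge functions are available (Miao et al., 2018; Cui et al., 2024). Wu et al. (2024) apply them to continuous treatments.

The work we build on is Ham, Wu and Cui (2026), hereafter HWC. They combine a proximal pseudo-outcome with the bias correction of Calonico et al. (2018). Their Theorem 4 shows that the Kolmogorov distance between the standardized maximal error and a Gaussian supremum tends to zero. It gives no rate, and both the standardization and the Gaussian covariance are population quantities. It also assumes that the outcome and the fitted bridges are bounded and that the fits converge to fixed limits.

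The quantitative results we know, all for problems without bridges, have polynomial errors. They include Gaussian couplings for kernel-type processes (Neumann and Polzehl, 1998; Chernozhukov et al., 2014; Cattaneo and Yu, 2025; Cattaneo et al., 2026), Berry–Esseen bounds for degenerate maxima (Fang et al., 2023), and second-order bootstrap expansions (Koike, 2026). For the usual intervals this is a real barrier. At a single point in ordinary regression, the coverage error of a symmetric Wald interval contains a term of order $1/(nh)$. For a curve of smoothness $s$, no local-polynomial Wald interval has worst-case coverage error of smaller order than $n^{-s/(s+1)}$ (Calonico et al., 2022).

We pass this barrier by changing the estimator slightly. From a sample with unknown law we form an unbiased estimate of a Gaussian density centered at the unknown mean. This estimate is a signed density, but its negative part is exponentially small. A draw from it is therefore almost exactly Gaussian, and it lies within a vanishing fraction of a standard error of the sample mean.

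Two earlier ideas enter this construction. Unbiasedness comes from the Poisson product estimator (Wagner, 1987; Beskos et al., 2006). Rejection sampling from a nearly positive signed kernel is used by Lou et al. (2024) to map specified parametric models into one another. Here the input law is unknown, the dimension is arbitrary, and no efficiency is lost. The aim is also related to asymptotic equivalence (Brown and Low, 1996; Grama and Nussbaum, 2002).

We make three contributions. First, we prove a dimension-free Gaussian representation for a corrected sample mean. Second, we transfer it to the proximal pseudo-outcome. The result holds in total variation, with a known covariance and a stretched-exponential error, for all bandwidths and derivatives at once. Third, we bound the coverage error of the feasible band by the squared standardized bias times $\log n$, and we show that the dependence on the bridge errors is attained.

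The procedure is randomized, and it uses one training split instead of cross-fitting. We do not weaken the product-rate requirement of HWC. The exponents in the tuning conditions are not optimized, and we make no claim about moderate sample sizes.

Section 2 states the model, Section 3 defines the estimator, and Section 4 gives the inference results. Proofs are in the appendices.

## 2 Model setup and the pseudo-outcome

### 2.1 Setup

We observe $n$ independent copies of $O=(Y,A,Z,W,X)$. Here $Y$ is the outcome, $A$ a scalar treatment with density $f_A$, $X$ a covariate vector, and $Z,W$ proxies for an unobserved confounder $U$.

**Assumption A.** Assumptions A and B of HWC hold. These comprise consistency, positivity and completeness, together with the following.

- (A1) $Y\perp Z\mid(U,A,X)$, $\;W\perp(Z,A)\mid(U,X)$ and $Y(a)\perp A\mid(U,X)$.
- (A2) There are square-integrable bridges $h_0,q_0$ with $E\{Y-h_0(W,A,X)\mid Z,A,X\}=0$ and $E\{q_0(Z,a,X)\mid W,A=a,X\}=f_A(a)/f(a\mid W,X)$.

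### 2.2 Fitted pseudo-outcome

Let $\hat q,\hat h$ be fitted by any method on a training subsample $I_0$. Unless stated otherwise, all probabilities are conditional on that subsample. Fix a compact interval $\mathcal I$ of doses and put
$$R=\hat q(Z,A,X)\{Y-\hat h(W,A,X)\},$$
$$\Delta(a)=E(R\mid A=a)+E\hat h(W,a,X)-\theta(a),\qquad \rho=\operatorname*{ess\,sup}_{a\in\mathcal I}|\Delta(a)|.$$
Under Assumption A and integrability, Theorem 11 of HWC gives
$$\Delta(a)=E\{(\hat q-q_0)(h_0-\hat h)\mid A=a\}.$$
Thus $\rho$ is at most the largest product of the two conditional $L_2$ errors. We use Assumption A only for this interpretation of $\rho$.

**Assumption B.** For constants $C_0$, $s\ge2$ and $\gamma>2$, the following hold on $\mathcal I$.

- (B1) The density $f_A$ is $C_0$-Lipschitz and $C_0^{-1}\le f_A\le C_0$.
- (B2) The curve $\theta$ lies in the Hölder ball of order $s$ and radius $C_0$.
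- (B3) $E(|R|^\gamma\mid A=a)+E|\hat h(W,a,X)|^\gamma\le C_0$ and $\operatorname{Var}(R\mid A=a)\ge C_0^{-1}$.

The fits need not have limits, and the conditional law of $R$ need not be continuous in the dose.

Write $L=\log n$. Vector norms $|\cdot|$ are Euclidean, and $\phi_\Omega$ is the $N(0,\Omega)$ density. The symbol $[x]_T$ denotes $x$ clipped to $[-T,T]$. Positive constants $c,C$ depend only on the fixed quantities in the assumptions and on the level $\alpha\in(0,1)$.

## 3 Estimation

### 3.1 A Gaussianized sample mean

The following procedure, denoted $\mathsf G_\lambda$, takes $V_1,\dots,V_k\in\mathbb R^d$ and a parameter $\lambda\ge8$. It returns a vector $\tilde V$ and a matrix $\Omega$. If $k<\lambda$ it returns $(0,I)$.

1. Let $k_0=\lceil k/\lambda\rceil$ and $\kappa=k-2k_0$. Let $\hat\mu,\hat\Sigma$ be the mean and covariance of the empirical law of $V_1,\dots,V_{k_0}$. Set
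$$\Omega=\kappa^{-1}(\hat\Sigma+2\lambda^{-1}I).$$

2. Draw $M\sim\mathrm{Poisson}(\kappa)$. For $i\le M$ let $x_i=(V_{k_0+i}-\hat\mu)/\kappa$, and set
$$\bar x=\sum_i x_i,\qquad Q=\sum_i x_ix_i^\top,\qquad D=\Omega-Q.$$
If $M>k-k_0$, or if $D$ is not positive definite, return $(\hat\mu,\Omega)$.

3. Draw independent $u,u'\sim N(0,D^{-1})$. With $\zeta_i=x_i^\top(u+\mathrm iu')$, compute
$$\Psi=\prod_{i\le M}(1+\zeta_i)\exp(-\zeta_i+\zeta_i^2/2).$$
Accept $u$ with probability $\tfrac12\operatorname{Re}\Psi$ clipped to $[1/4,3/4]$, and repeat until acceptance. Return $\tilde V=\hat\mu+\bar x+Du$ and $\Omega$.

Step 3 takes at most four trials on average.

### 3.2 The curve estimator

Choose tuning parameters $\lambda$ and $k$, and put $T=k^{1/2}\lambda^{-13}$. Split the observations outside $I_0$ into $I_1,I_2,I_3$, independently of their values, with $|I_1|=|I_2|=n_1=\lfloor n/\lambda\rfloor$. Divide $\mathcal I$ into $J=\lceil n/k\rceil$ cells $\mathcal C_j$ of common width $w$ and midpoints $a_j$. Let $k_j$ be the number of doses from $I_3$ in $\mathcal C_j$. Define
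$$\hat m(a)=\frac1{n_1}\sum_{i\in I_1}[\hat h(W_i,a,X_i)]_T,\qquad \hat\xi_i=[R_i]_T+\hat m(A_i)\quad(i\in I_3).$$
Apply $\mathsf G_\lambda$ to the pseudo-outcomes in cell $j$, obtaining scalars $(\tilde V_j,\Omega_j)$.

The error of $\hat m$ is shared by all cells and needs separate treatment. For $i\in I_2$ let $H_i\in\mathbb R^J$ have entries
$$H_{ij}=\frac1w\int_{\mathcal C_j}\big\{[\hat h(W_i,a,X_i)]_T-\hat m(a)\big\}\,da.$$
Apply $\mathsf G_{\lambda^2}$ to the vectors $H_i/\sqrt J$, and write the output as $(\tilde H/\sqrt J,\ \Omega_0/J)$. All calls use independent randomness. Set
$$\tilde\xi=(\tilde V_j)_{j\le J}+\tilde H,\qquad \boldsymbol\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_J)+\Omega_0.$$

We smooth $\tilde\xi$ as HWC do. For a bandwidth $g$, let $\ell^{e,r,g}(a)^\top y$ be the $e$th derivative at $a$ of the polynomial $P$ of degree at most $r$ that minimizes
$$\sum_jk_jK\{(a_j-a)/g\}\{y_j-P(a_j)\}^2.$$
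For a derivative order $\nu\ge0$, a degree $p\ge\nu+1$ and bandwidths $h,b$, define
$$\ell(a)=\ell^{\nu,p-1,h}(a)-\frac1{p!}\Big\{\sum_j\ell_j^{\nu,p-1,h}(a)(a_j-a)^p\Big\}\,\ell^{p,p,b}(a).\tag{1}$$
The cases $(\nu,p)=(0,2)$ and $(1,3)$ are the debiased smoothers of HWC, with doses rounded to cell midpoints. Our estimator of $\theta^{(\nu)}(a)$ and its variance are
$$\tilde\theta(a)=\ell(a)^\top\tilde\xi,\qquad \sigma^2(a)=\ell(a)^\top\boldsymbol\Omega\,\ell(a).$$

Let $\mathcal A_0\subseteq\mathcal I$ be nonempty and compact; it may depend on $n$. Holding $\ell$ and $\boldsymbol\Omega$ fixed, let $t_\alpha$ be the $(1-\alpha)$-quantile of
$$\sup_{a\in\mathcal A_0}|\ell(a)^\top\boldsymbol\Omega^{1/2}G|/\sigma(a),\qquad G\sim N(0,I_J).$$
The band is $\tilde\theta(a)\pm t_\alpha\sigma(a)$ for $a\in\mathcal A_0$. If a local design matrix is singular, we report the whole line.

**Assumption C.** Write $N=nh$.

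- (C1) $|I_3|\ge n/C_0$, $\ \lambda\ge L^3$ and $\lambda^{27}\le k\le n$.
- (C2) The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$. Moreover $b\asymp h$, $\ k/N\to0$, $\ h\lambda^3\le1$ and $\nu+1\le s\le p+1$.

## 4 Gaussian inference for proximal dose-response

### 4.1 Gaussian representation

**Theorem 1.** For every $C_1$ there is $C_2$ such that the following holds in every dimension. Let $V_1,\dots,V_k$ be i.i.d. with mean $\mu$ and covariance $\Sigma$. Suppose that $E|V_1|^2\le C_1$, that $|V_1|\le T$ for some $T\ge1$, and that
$$\lambda\ge\max(C_2,\log 2k),\qquad k\ge C_2T^2\lambda^{12}.$$
Let $(\tilde V,\Omega)$ be the output of $\mathsf G_\lambda$, and let $G$ be an independent standard normal vector. Then
$$d_{\rm TV}\big\{(\tilde V,\Omega),\ (\mu+\Omega^{1/2}G,\Omega)\big\}\le e^{-\lambda},$$
$$P\big(\|k\Omega-\Sigma\|_{\rm op}>C_2/\lambda\big)\le e^{-\lambda}.$$

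The proof is in Appendix A. No Cramér condition is needed, so binary observations are covered.

Let $\mathcal H$ be generated by the observations in $I_1$, the cell labels in $I_3$, and $\Omega_0,\dots,\Omega_J$. Put
$$\eta=(k/n)^2+k\lambda n^{-3/2}+T^{1-\gamma}.$$
The last term is omitted when $|R|$ and $|\hat h|$ are bounded by $T$ on $\mathcal I$.

**Theorem 2.** Suppose Assumptions A, B and (C1) hold and $n$ is large. On an extended probability space there are $G\sim N(0,I_J)$, independent of $\mathcal H$, and an $\mathcal H$-measurable vector $\beta$ such that $\max_j|\beta_j|\le\rho+C\eta$ and
$$\tilde\xi=\big(\theta(a_j)\big)_{j\le J}+\beta+\boldsymbol\Omega^{1/2}G\tag{2}$$
with probability at least $1-e^{-\lambda/2}$.

Equation (2) has no remainder term, and it involves neither the kernel nor the bandwidth. Every statistic computed from $\tilde\xi$, $\boldsymbol\Omega$ and the cell counts therefore has, up to $e^{-\lambda/2}$, its law in a Gaussian regression with known covariance. This includes dose contrasts, suprema over bandwidths, and quadratic test statistics.

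### 4.2 Pointwise and uniform inference

Accurate coverage alone could be manufactured by reporting an empty band at random. We therefore also compare $\tilde\theta$ with the uncorrected estimator
$$\check\theta(a)=\sum_j\ell_j(a)\bar\xi_j,$$
where $\bar\xi_j$ is the average pseudo-outcome in cell $j$. Let $\check\sigma^2(a)$ be its variance given $I_1$ and the cell labels.

**Theorem 3.** Suppose Assumptions A–C hold and $n$ is large.

(a) The coverage probability
$$\mathsf{CP}=P\big\{|\tilde\theta(a)-\theta^{(\nu)}(a)|\le t_\alpha\sigma(a)\text{ for all }a\in\mathcal A_0\big\}$$
satisfies
$$-C\,nh\log n\,(h^s+\rho+\eta)^2\ \le\ \mathsf{CP}-(1-\alpha)\ \le\ e^{-\lambda/2}.$$

(b) With probability at least $1-C/n$,
$$\sup_{a\in\mathcal I}\frac{|\tilde\theta(a)-\check\theta(a)|}{\sigma(a)}\le C\sqrt{\frac L\lambda},\qquad \sup_{a\in\mathcal I}\Big|\frac{\sigma^2(a)}{\check\sigma^2(a)}-1\Big|\le\frac C\lambda.$$

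A singleton $\mathcal A_0$ gives a pointwise interval, and $\mathcal A_0=\mathcal I$ includes the endpoints. By part (b), the correction is $o_p(L^{-1/2})$ standard errors, which is the size of the remainder in the uniform expansion of HWC.

**Corollary 1.** In the setting of Theorem 3, suppose $R$ and $\hat h$ are bounded by a constant. Take $\lambda=n^{1/60}$, $k=n^{9/20}$ and $n^{-1/2}\le h\le n^{-1/20}$. Then (2) fails with probability at most $\exp(-n^{1/60}/2)$, and
$$|\mathsf{CP}-(1-\alpha)|\le C\,nh\log n\,(h^s+\rho+n^{-1})^2.$$

For example, let $\rho=O(1/n)$, the order produced by two parametric bridge errors. With $h\asymp n^{-1/5}$, $s=5$ and $p=4$, the coverage error is $O(n^{-6/5}\log n)$, whereas $1/(nh)\asymp n^{-4/5}$. With $h\asymp n^{-1/3}$, $s=3$ and $p=2$, it is $O(n^{-4/3}\log n)$. The best rate for pointwise Wald intervals at that smoothness is $n^{-3/4}$, whatever the bandwidth.

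The next result recovers the first-order conclusion of HWC for a feasible band and extends it to heavy tails.

**Corollary 2.** Let $(\nu,p)=(0,2)$, $2<s\le3$, and $h\asymp b\asymp n^{-\upsilon}$ with $1/5\le\upsilon<1$. Take $K$ as in (C2), $|I_0|\le n/2$, $\lambda=L^3$ and $k=N/L$.

(a) Under Assumptions A and B, with any $\gamma>2$, the condition $\rho=o\{(nh\log n)^{-1/2}\}$ implies $\mathsf{CP}\to1-\alpha$.

(b) Let $\mathcal A_0$ be a fixed interval. Suppose the assumptions of Theorem 4 of HWC hold, with the nuisance conditions satisfied by the learning rule along all training sizes. Then one can choose $\mathcal I$ and $|I_0|=o(n)$ so that the unconditional coverage tends to $1-\alpha$ and
$$nh\,\sigma^2(a)\to V_{K,\tau}\,\sigma_0^2(a)/f_A(a)$$
uniformly on $\mathcal A_0$, in probability. The right side is the limiting variance of the cross-fitted estimator of HWC, in their notation.

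Part (a) admits unbounded treatment bridges, which already arise in the simulation design of HWC. In part (b), if the product rate holds with a polynomial margin, one may take $|I_0|=\lfloor n/\log n\rfloor$.

Finally, the dependence on $\rho$ in Theorem 3(a) cannot be improved for this band, even in the logarithm.

**Proposition 1.** Suppose Assumption C holds with $\nu=0$ and $h\le n^{-c}$, and let $0\le\rho\le1$. There are a law and fits satisfying Assumptions A and B, with each bridge error equal to $\sqrt\rho$, and a finite set $\mathcal A_0$, for which
$$\mathsf{CP}\le1-\alpha-c'\min(1,\ nh\rho^2\log n)+e^{-\lambda/2}$$
for all large $n$, where $c'>0$ is a constant.

## Appendix A. The Gaussianized mean

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). If $\chi_i$ are independent and centered, $\|\chi_i\|\le B$ and $\sum_iE\|\chi_i\|^2\le v$, then
$$P\Big(\Big\|\sum_i\chi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).\tag{3}$$

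Given $x_1,\dots,x_M$ and $\Omega$, define the real function
$$g=\prod_{i\le M}(1-x_i^\top\nabla)\,\phi_\Omega.$$
Integration by parts gives, for every $z\in\mathbb C^d$,
$$\int e^{z^\top y}g(y)\,dy=e^{z^\top\Omega z/2}\prod_{i\le M}(1+z^\top x_i).\tag{4}$$
In particular, $\int g=1$ and $\int y\,g(y)\,dy=\bar x$.

**Lemma 1.** Suppose $D=\Omega-Q$ is positive definite, $S\ge1$, $2M\le e^S$, and
$$\sum_i|D^{-1/2}x_i|^2\le S,\qquad \max_i|D^{-1/2}x_i|\le S^{-11/2}/4000.$$
Let $u$ be the accepted draw in Step 3, and let $\tilde g$ be the density of $\bar x+Du$. Then
$$\|\tilde g-g\|_1\le12e^{-2S},\qquad \tilde g\le3\phi_D(\cdot-\bar x).$$
If $d=1$, then also $|E(Du)|\le Ce^{-S/3}D^{1/2}$.

*Proof.* By a linear change of variables, assume $D=I$. Apply Fourier inversion to (4) and shift the contour. For any real vector $v$,
$$g(\bar x+y)=\frac1{(2\pi)^d}\int e^{-z^\top y+z^\top\Omega z/2}\prod_i(1+z^\top x_i)e^{-z^\top x_i}\,dt,\qquad z=v+\mathrm it.\tag{5}$$
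The shift is allowed because the integrand is entire and has Gaussian decay in $t$. Since $|1+\zeta|^2=1+2\operatorname{Re}\zeta+|\zeta|^2$, we have
$$|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}.\tag{6}$$
The integrand in (5) therefore has modulus at most
$$\exp\{-v^\top y+v^\top(I+2Q)v/2-|t|^2/2\}.$$
Taking $v=(I+2Q)^{-1}y$ gives
$$|g(\bar x+y)|\le\det(I+2Q)^{1/2}\phi_{I+2Q}(y)\le e^S\phi_{I+2Q}(y).\tag{7}$$

Let $\mathcal G=\{y:|y^\top x_i|\le5S|x_i|\text{ for all }i\}$. As $\|I+2Q\|_{\rm op}\le3S$, (7) and a union bound give
$$\int_{\mathcal G^c}|g(\bar x+y)|\,dy\le e^S\cdot2Me^{-25S/6}\le e^{-2S}.\tag{8}$$
Likewise $\int_{\mathcal G^c}\phi_I\le e^{-2S}$.

For $y\in\mathcal G$ take instead $v=y$ in (5). This yields
$$g(\bar x+y)=\phi_I(y)\,E(\Psi\mid u=y),$$
where the expectation is over $u'$. By (6),
$$|\Psi|\le\exp\Big\{\sum_i(\operatorname{Re}\zeta_i)^2\Big\}\le e^{25S^3}$$
for every value of $u'$.

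Outside an event of probability at most $e^{S-32S^3}$, we have $|x_i^\top u'|\le8S^{3/2}|x_i|$ for all $i$. In that case $|\zeta_i|\le10S^{3/2}|x_i|\le1/2$, and
$$|\log\Psi|\le\sum_i|\zeta_i|^3\le1000\,S^{11/2}\max_i|x_i|\le1/4.$$
Hence $|\Psi-1|<1/2$, and the clipping in Step 3 is inactive.

Let $\pi(y)$ be the acceptance probability given $u=y$. We have shown that on $\mathcal G$,
$$\big|2\pi(y)-g(\bar x+y)/\phi_I(y)\big|\le(e^{25S^3}+2)e^{S-32S^3}\le3e^{-6S}.$$
With (8), this gives $\|2\pi\phi_I-g(\bar x+\cdot)\|_1\le6e^{-2S}$. Since $\int g=1$, normalizing at most doubles the distance. The bound on $\tilde g$ follows from $1/4\le\pi\le3/4$.

If $d=1$, then $Eu=\int y(\tilde g-g)(\bar x+y)\,dy$. By the Cauchy–Schwarz inequality and (7), its square is at most $12e^{-2S}(3+3Se^S)$. ∎

**Proof of Theorem 1.** Extend the sample to an infinite i.i.d. sequence, so that $g$ is defined for every $M$. Constants in this proof depend only on $C_1$.

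*Step 1: two likely events.* Let $\mathcal E_0$ be the event
$$\|\hat\Sigma-\Sigma\|_{\rm HS}+|\hat\mu-\mu|^2\le1/(2\lambda).$$
The matrices $(V_i-\mu)(V_i-\mu)^\top$ have Hilbert–Schmidt norm at most $4T^2$ and mean squared norm at most $CT^2$. Applying (3) to these matrices and to the vectors $V_i-\mu$ gives
$$P(\mathcal E_0^c)\le C\exp\{-ck_0/(T^2\lambda^2)\}\le Ce^{-c\lambda^9}.$$
Since $k/\kappa=1+O(1/\lambda)$, this proves the second assertion.

Condition on $V_1,\dots,V_{k_0}$, and assume $\mathcal E_0$ holds. Put $\mu'=\mu-\hat\mu$ and
$$\bar Q=EQ=(\Sigma+\mu'\mu'^\top)/\kappa.$$
Let $\mathcal E_1$ be the event
$$|M-\kappa|\le\kappa/\lambda^2,\qquad \kappa\|Q-\bar Q\|_{\rm HS}\le1/(2\lambda),\qquad \kappa\operatorname{tr}Q\le C_1+2.$$
The Poisson tail bound and (3), applied given $M$, show that $P(\mathcal E_1^c)\le Ce^{-c\lambda^8}$.

On $\mathcal E_1$ we have $M\le k-k_0$ and
$$\lambda^{-1}I\preceq\kappa D\preceq3\lambda^{-1}I.\tag{9}$$
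Consequently $\sum_i|D^{-1/2}x_i|^2\le(C_1+2)\lambda$ and $\max_i|D^{-1/2}x_i|^2\le8T^2\lambda/k$. For large $C_2$, Lemma 1 applies with $S=(C_1+2)\lambda$.

*Step 2: a bound for $g$ off the likely event.* The norm $\|g\|_1$ can be large on $\mathcal E_1^c$, so we control its second moment. We use the Poisson product formula
$$E\prod_{i\le M}f(x_i)=\exp[\kappa\{Ef(x_1)-1\}].\tag{10}$$

Work in coordinates where $\Omega=I$, and let $r(y)=g(y+\mu')/\phi_I(y)$. Consider the Bargmann transform
$$\mathcal Br(z)=E\{r(G)e^{z^\top G-z^\top z/2}\}.$$
It maps the orthonormal Hermite basis to monomials that are orthonormal under the standard complex Gaussian law. Hence $Er(G)^2=E|\mathcal Br(\zeta)|^2$ for $\zeta$ with that law.

By (4), $\mathcal Br(z)=e^{-z^\top\mu'}\prod_i(1+z^\top x_i)$. By (10) and $\kappa Ex_1=\mu'$, averaging over the data gives $E|\mathcal Br(z)|^2=\exp(z^*\bar Qz)$. Since $\|g\|_1^2\le Er(G)^2$, integrating over $\zeta$ yields, in the original coordinates,
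$$E\|g\|_1^2\le\frac{\det\Omega}{\det(\Omega-\bar Q)}\le\exp\big[\operatorname{tr}\{(\Omega-\bar Q)^{-1}\bar Q\}\big]\le e^{C\lambda}.\tag{11}$$
Here we used $\kappa(\Omega-\bar Q)\succeq\lambda^{-1}I$ and $\kappa\operatorname{tr}\bar Q\le C$.

*Step 3: unbiasedness.* By (11), Fubini's theorem applies. Equations (4) and (10) show that $Eg$ has Fourier transform $\exp(\mathrm it^\top\mu'-t^\top\Omega t/2)$. Thus
$$Eg=\phi_\Omega(\cdot-\mu').$$
Given the data and $M$, on $\mathcal E_1$, the vector $\tilde V-\hat\mu$ has density $\tilde g$. The conditional total variation distance between $\tilde V$ and $N(\mu,\Omega)$ is therefore at most
$$12e^{-2S}+E\{(1+\|g\|_1)1_{\mathcal E_1^c}\}\le12e^{-2\lambda}+Ce^{C\lambda-c\lambda^8}.$$
Adding $P(\mathcal E_0^c)$ and enlarging $C_2$ completes the proof. ∎

## Appendix B. Auxiliary results for uniform inference

Write $\delta(a,a')=\min(1,|a-a'|/h)$.

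**Lemma 2.** Suppose (C2) holds, $ck\le k_j\le Ck$ for all $j$, and $n$ is large. For $a,a'\in\mathcal I$, the weight $\ell_j(a)$ vanishes unless $|a_j-a|\le\max(h,b)$, and
$$|\ell_j(a)|\le Ch^{-\nu}\frac kN,\qquad |\ell_j(a)-\ell_j(a')|\le Ch^{-\nu}\frac kN\,\delta(a,a').$$
Moreover $\sum_j\ell_j(a)P(a_j)=P^{(\nu)}(a)$ for every polynomial $P$ of degree at most $p$.

*Proof.* For $g\in\{h,b\}$, put $u_j=(a_j-a)/g$ and $\mathbf u_j=(1,u_j,\dots,u_j^r)^\top$. The normalized design matrix is
$$\frac wg\sum_j\frac{k_j}{k}K(u_j)\mathbf u_j\mathbf u_j^\top.$$
It is bounded and $C/h$-Lipschitz in $a$. At least one half of the window lies in $\mathcal I$, and $w/g\asymp k/N\to0$. Comparison with the corresponding integral over $[0,1]$ or $[-1,0]$ bounds the smallest eigenvalue below. The inverse is therefore also bounded and $C/h$-Lipschitz. Substitution in (1) gives the two bounds.

The first term of (1) reproduces polynomials of degree below $p$, and the second annihilates them. On $(x-a)^p$ the two terms cancel. ∎

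The next lemma shows that a shift affects a symmetric band only at second order. Its proof uses the argument of Nazarov (2003), extended to faces of codimension two as in Fang et al. (2023, Lemma 2.2).

**Lemma 3.** Let $v_1,\dots,v_m$ be unit vectors. Suppose $|\mu_j|\le\omega$ and $|\mu_j\pm\mu_l|\le\omega|v_j\pm v_l|$ for all $j,l$ and both matching signs. For every $t>0$,
$$0\le P\Big(\max_j|v_j^\top G|\le t\Big)-P\Big(\max_j|v_j^\top G+\mu_j|\le t\Big)\le C\omega^2\log(2m).$$

*Proof.* The first inequality is that of Anderson (1955).

For the second, list the $2m$ pairs $\pm(v_j,\mu_j)$. Replace the $j$th vector by $(v_j,\tau e_j)/\sqrt{1+\tau^2}$, where $e_j$ is a new coordinate vector and $0<\tau\le1$. We let $\tau\downarrow0$ at the end. The vectors are now linearly independent, and the hypotheses hold with $\sqrt2\,\omega$.

The function $F(z)=P(v_j^\top G\le z_j\text{ for all }j)$ is smooth, and $f(u)=F(t\mathbf 1-u\mu)$ is even. It suffices to show $|f''|\le C\omega^2\log(2m)$.

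Let $\vartheta_{jl}$ be the angle between $v_j$ and $v_l$, and put $\varrho_{jl}=\cos\vartheta_{jl}$. Let $r_{jl}$ be the distance from the origin to $\{y:v_j^\top y=z_j,\ v_l^\top y=z_l\}$. Let $P_j$ and $P_{jl}$ be the conditional probabilities of the remaining constraints, given equality in the indicated ones. The partial derivatives of $F$ are
$$F_j=\phi_1(z_j)P_j,\qquad F_{jl}=\frac{e^{-r_{jl}^2/2}P_{jl}}{2\pi\sin\vartheta_{jl}}\quad(j\ne l),$$
$$F_{jj}=-z_jF_j-\sum_{l\ne j}\varrho_{jl}F_{jl}.$$
Hence
$$f''=-\sum_j\mu_j^2z_jF_j+\sum_{j<l}\{2\mu_j\mu_l-\varrho_{jl}(\mu_j^2+\mu_l^2)\}F_{jl}.$$
The term in braces equals each of
$$(1-\varrho_{jl})(\mu_j^2+\mu_l^2)-(\mu_j-\mu_l)^2,\qquad (\mu_j+\mu_l)^2-(1+\varrho_{jl})(\mu_j^2+\mu_l^2).$$
Its modulus is thus at most $C\omega^2\sin^2\vartheta_{jl}$, and
$$|f''|\le C\omega^2\Big\{\sum_j|z_j|F_j+\sum_{j<l}\vartheta_{jl}e^{-r_{jl}^2/2}P_{jl}\Big\}.\tag{12}$$

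Consider the polytope $\{y:v_j^\top y\le z_j\text{ for all }j\}$. To the relative interior of facet $j$ add the ray spanned by $v_j$. To the relative interior of face $jl$ add the cone spanned by $v_j,v_l$. These sets are disjoint, because projection onto the polytope recovers the face. Integration along the ray or cone bounds their Gaussian measures below by
$$\frac{cF_j}{1+|z_j|}\qquad\text{and}\qquad\frac{c\,\vartheta_{jl}e^{-r_{jl}^2/2}P_{jl}}{(1+r_{jl})^2}.$$
These measures sum to at most one. So the terms in braces in (12) with $|z_j|$ or $r_{jl}$ at most $3\sqrt{\log(2m)}$ total at most $C\log(2m)$. The Gaussian factors make the remaining terms total $O(1)$. ∎

## Appendix C. Proofs of the inference statements

**Proof of Theorem 2.** Let $m_T(a)=E[\hat h(W,a,X)]_T$. Apply Chernoff's bound to the counts, and apply (3) in $L_2(\mathcal C_j,da/w)$. With probability at least $1-Cne^{-\lambda}$, for all $j$,
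$$ck\le k_j\le Ck,\qquad \frac1w\int_{\mathcal C_j}(\hat m-m_T)^2\le\frac{C\lambda^2}{n}.\tag{13}$$

Condition on $I_1$ and the cell labels, and assume (13). The $J+1$ inputs to the procedure are then independent i.i.d. samples. Their norms are at most $2T$ and their second moments are bounded. Also
$$k_j\ge cT^2\lambda^{26},\qquad n_1\ge T^2\lambda^{25}/2.$$
Theorem 1 therefore applies to every call. Up to an average total variation error $(J+1)e^{-\lambda}$, the law of $\tilde\xi$ given $\mathcal H$ is Gaussian with covariance $\boldsymbol\Omega$ and $j$th mean
$$E\{[R]_T+m_T(A)\mid A\in\mathcal C_j\}+\int_{\mathcal C_j}(\hat m-m_T)(a)\Big\{\frac{f_A(a)}{P(A\in\mathcal C_j)}-\frac1w\Big\}da.$$

By (B1), the factor in braces in the integral is $O(1)$. The integral is thus $O(w\lambda/\sqrt n)$ by (13). By (B3), clipping changes the first term by $O(T^{1-\gamma})$. Without clipping, that term is $E\{\theta(A)+\Delta(A)\mid A\in\mathcal C_j\}$. By (B1) and (B2), this is within $\rho+Cw^2$ of $\theta(a_j)$.

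Define $\beta_j$ as the $j$th mean minus $\theta(a_j)$, and set $\beta=0$ if (13) fails. Since $w\asymp k/n$, we have $|\beta_j|\le\rho+C\eta$. A maximal coupling given $\mathcal H$ produces (2) outside an event of probability at most $Cne^{-\lambda}\le e^{-\lambda/2}$. ∎

**Proof of Theorem 3.**

*Step 1: the covariance.* Let $s_j^2$ be the variance of a pseudo-outcome in cell $j$, given $I_1$. We have $E\{(R-[R]_T)^2\mid A\}\le C_0T^{2-\gamma}\to0$. Hence (B3) and (13) give $c\le s_j^2\le C$.

By Theorem 1, outside an $\mathcal H$-measurable event of probability at most $Cne^{-\lambda}$, (13) holds together with
$$|k_j\Omega_j-s_j^2|\le\frac C\lambda,\qquad y^\top\Omega_0y\le C\Big(\frac{\lambda\|y\|_1^2}{n}+\frac{|y|^2}{k\lambda}\Big)\quad(y\in\mathbb R^J).$$
We assume these bounds from now on.

If $y$ has $O(N/k)$ nonzero entries, then $\|y\|_1^2\le C(N/k)|y|^2$. Since $h\lambda^3\le1$, such $y$ satisfy
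$$y^\top\Omega_0y\le\frac{C|y|^2}{k\lambda},\qquad y^\top\boldsymbol\Omega y=\{1+O(1/\lambda)\}\sum_j\frac{y_j^2s_j^2}{k_j}\asymp\frac{|y|^2}{k}.\tag{14}$$
This proves the variance comparison in (b).

Lemma 2 bounds $|\ell(a)|$ above. Reproduction of $(x-a)^\nu$ and the Cauchy–Schwarz inequality bound it below. With (14), we obtain
$$\sigma(a)\asymp h^{-\nu}N^{-1/2},\qquad |\sigma(a)-\sigma(a')|\le C\sigma(a)\,\delta(a,a').\tag{15}$$

*Step 2: the geometry of the process.* Let $v(a)=\boldsymbol\Omega^{1/2}\ell(a)/\sigma(a)$. We claim that
$$|v(a)-v(a')|\asymp\delta(a,a'),\qquad |v(a)+v(a')|\ge c.\tag{16}$$
The upper bound follows from Lemma 2, (14) and (15). If the supports of $\ell(a)$ and $\ell(a')$ are disjoint, the lower bounds follow from (14).

Otherwise put $y=\ell(a)/\sigma(a)\mp\ell(a')/\sigma(a')$. For $e\in\{\nu,\nu+1\}$, (14) gives
$$\Big|\sum_jy_j(a_j-a)^e\Big|\le Ch^e\sqrt N\,|v(a)\mp v(a')|.$$
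With the minus sign and $e=\nu+1$, the left side equals $(\nu+1)!\,|a-a'|/\sigma(a')$. With the plus sign and $e=\nu$, it equals $\nu!\{1/\sigma(a)+1/\sigma(a')\}$. Now (15) gives (16).

*Step 3: the bias.* Let
$$B(a)=\sum_j\ell_j(a)\{\theta(a_j)+\beta_j\}-\theta^{(\nu)}(a).$$
By polynomial reproduction, the function $B$ is unchanged if we subtract from $\theta$ its Taylor polynomial of degree $\lceil s\rceil-1$ at a point $a$. The remainder is $O(h^s)$ within distance $Ch$ of $a$. Its $\nu$th derivative at $a'$ is $O(|a-a'|^{s-\nu})$, and $s-\nu\ge1$.

Put $\mu=B/\sigma$ and $\omega=\sqrt N(h^s+\rho+\eta)$. Lemma 2 and (15) then give
$$|\mu(a)|\le C\omega,\qquad |\mu(a)-\mu(a')|\le C\omega\,\delta(a,a').\tag{17}$$

*Step 4: coverage.* By the proof of Theorem 2, $\mathsf{CP}$ is within $Cne^{-\lambda}$ of the expectation of
$$P\Big\{\sup_{a\in\mathcal A_0}|v(a)^\top G+\mu(a)|\le t_\alpha\ \Big|\ \mathcal H\Big\}.$$
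For $\mu=0$ this probability is exactly $1-\alpha$. Anderson's inequality on finite subsets of $\mathcal A_0$ gives the upper bound in (a).

For the lower bound we may assume $\omega\le1$. Take an $n^{-10}$-net of $\mathcal A_0$ with $O(n^{10})$ points. By (16), (17) and Lemma 3, the shift lowers the probability on the net by at most $C\omega^2L$.

On $\{|G|\le n\}$, passing to the net changes either supremum by $O(n^{-8})$. Nazarov's inequality states that moving $m$ unit-normal constraints by $\epsilon$ changes their Gaussian probability by at most $\epsilon(\sqrt{2\log m}+2)$ (Chernozhukov et al., 2017). The discretization error is thus $O(n^{-7})$. Since $\omega^2\ge n^{-4}$, this error and the exceptional probabilities are absorbed in $C\omega^2L$.

*Step 5: the size of the correction.* In cell $j$, write
$$\tilde V_j-\bar\xi_j=Du+(\hat\mu+\bar x-\bar\xi_j).$$
Condition on the inputs and Poisson counts, on the events $\mathcal E_0\cap\mathcal E_1$ of Appendix A. By Lemma 1 and (9), the terms $Du$ are independent across cells and have means $O(e^{-\lambda/3})$. After centering they are sub-Gaussian with variance proxy $C/(k\lambda)$. Their centered weighted sum has variance proxy $C\sigma^2(a)/\lambda$.

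For the second term, condition on the Poisson counts but not on the inputs. The term is a contrast $\sum_ic_iV_i$ whose coefficients depend only on $M$ and the cell size. When $|M-\kappa|\le\kappa/\lambda^2$, they satisfy
$$\sum_ic_i=0,\qquad |c_i|\le C/k,\qquad \sum_ic_i^2\le C/(k\lambda).$$
The weighted sum over cells has variance at most $C\sigma^2(a)/\lambda$. Its independent centered summands are bounded by $C\sigma(a)T/\sqrt N\le C\sigma(a)\lambda^{-13}$.

Finally, up to total variation $e^{-\lambda}$, the vector $\tilde H$ is Gaussian given $\mathcal H$. By (14), the corresponding variance of $\ell(a)^\top\tilde H$ is at most $C\sigma^2(a)/\lambda$. By (13), its mean has modulus at most
$$Ch^{-\nu}\lambda/\sqrt n\le C\sigma(a)/\sqrt\lambda.$$

Apply the Gaussian and Bernstein tail bounds to these three terms, with a union bound over an $n^{-10}$-net of $\mathcal I$. This gives the first inequality of (b) on the net. Since $\max_j|\tilde\xi_j-\bar\xi_j|\le n$ with probability at least $1-C/n$, Lemma 2 extends it to $\mathcal I$. ∎

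**Proof of Corollary 1.** Here $k=\lambda^{27}$, so $T=\lambda^{1/2}\to\infty$ and clipping is eventually inactive. Thus $\eta=n^{-11/10}+n^{-31/30}\le2/n$. Also $k/N\le n^{-1/20}$ and $h\lambda^3\le1$. Theorems 2 and 3 apply. ∎

**Proof of Corollary 2.** Assumption C holds. Since $Nh^4=O(1)$ and $s>2$, we have $NLh^{2s}\to0$. Also
$$NL\eta^2\le C\big(Nh^4L^{-3}+h^3L^5+N^{2-\gamma}L^C\big)\to0.$$
Theorem 3 gives (a).

For (b), take $\mathcal I$ to be a small enlargement of $\mathcal A_0$ on which $\sigma_0^2>0$. In bounding their remainders $R_{n,4}$ and $R_{n,2}$, HWC prove that
$$\rho=o_p\{(NL)^{-1/2}\},\qquad \sup_aE\big[\{R+E\hat h(W,a,X)-\xi_\infty\}^2\mid A=a\big]=o_p(1).$$
Here $\xi_\infty$ is their limiting pseudo-outcome, with conditional mean $\theta(a)$ and conditional variance $\sigma_0^2(a)$.

Because $h\asymp n^{-\upsilon}$, both statements hold for every fixed training fraction. A diagonal argument gives a fraction tending to zero for which they still hold. Assumption B then holds with probability tending to one, and Theorem 3(a) gives the coverage.

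Uniformly in $j$ and in probability, $s_j^2-\sigma_0^2(a_j)\to0$ and $k_j/\{nwf_A(a_j)\}\to1$. The design matrices are therefore Riemann sums for their population limits. Hence $(h/w)\ell_j(a)-\Lambda\{(a_j-a)/h\}\to0$ uniformly for $a\in\mathcal A_0$, where $\Lambda$ is the equivalent kernel of HWC and $\int\Lambda^2=V_{K,\tau}$. Substitution in (14) gives the limiting variance. ∎

**Proof of Proposition 1.** Let $A$ be uniform on $\mathcal I=[0,1]$, let $Y$ be an independent random sign, and let $U,Z,W,X$ be constant. Then $\theta=h_0=0$ and $q_0=1$. Take $\hat q=1+\sqrt\rho$ and $\hat h=-\sqrt\rho$. For large $n$,
$$\hat\xi_i=(1+\sqrt\rho)Y_i+\rho,\qquad H_i=0.$$
Thus $\boldsymbol\Omega$ is diagonal, and $\beta_j=\rho$ on the event (13).

Let $\mathcal A_0$ consist of $m\asymp1/h$ doses spaced $3\max(h,b)$ apart. In model (2), the standardized errors at these doses are independent normal variables with unit variance and means $\mu(a)\asymp\sqrt N\rho$. Put $t=t_\alpha$ and $p_0=P(|G_1|>t)$. Then $(1-p_0)^m=1-\alpha$, so $t^2\asymp L$ and $mp_0\ge\alpha$.

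For $t\ge2$ and $0\le\mu\le1/t$,
$$P(|G_1+\mu|>t)\ge p_0e^{-\mu^2/2}\cosh(t\mu)\ge p_0(1+t^2\mu^2/4).$$
The left side is increasing in $\mu\ge0$. With $x=c\min(1,NL\rho^2)$, the coverage in model (2) is therefore at most
$$\{1-p_0(1+x)\}^m\le(1-\alpha)e^{-\alpha x}.$$
The exceptional events have total probability at most $e^{-\lambda/2}$. ∎
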